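# Missing Information in Influence Diagram Bandits: Variational Thompson Sampling Has Nearly Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with mean-field variational inference is a common way to explore in models with latent variables, and it is the main algorithm for influence diagram bandits. We prove that it fails even when the model and prior are correct and the evidence lower bound is maximized globally. In every influence diagram that satisfies a mild noise condition and has known or identifiable tables, its Bayes regret is $n^{1-o(1)}$, while that of exact Thompson sampling is $O(\sqrt n)$. In the position-based model with full rankings, its regret is linear on almost every instance, and no monotone schedule of variance inflation yields a polynomial improvement. For one decision node, we compute the exact regret exponent and relate it to the fraction of missing information. Finally, we show that the same variational approximation gives $\tilde O(\sqrt n)$ regret in every diagram with an observed reward when it is used to score actions instead of to sample them.

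## 1. Introduction

Yu et al. (2020) introduced influence diagram bandits as a common language for structured bandits, including click models, semi-bandits, and rank-1 bandits. They proved a regret bound for exact Thompson sampling, `idTS`. Since latent nodes make the exact posterior hard to sample, the algorithms that they run are two mean-field approximations, `idTSvi` and `idTSinc`. They argue from experiments that `idTSvi` behaves like `idTS`, but give no guarantee for either approximation.

Existing theory does not settle whether such a guarantee is possible. Known failures of approximate Thompson sampling use an approximation designed by an adversary (Phan et al., 2019) or an optimizer stuck in a local mode (Vashishtha and Maillard, 2026). Known guarantees for variational Thompson sampling concern a family that contains the true posterior (Clavier et al., 2024).

We answer the question in the negative. The variational posterior counts each imputed latent value as an observation, so it abandons actions before the data justify doing so. We obtain four results.

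First, the failure is general. Under a mild noise condition, `idTSvi` has Bayes regret $n^{1-o(1)}$ for any graph, any number of decision nodes, and any constant variance inflation (Theorem 1).

Second, in the position-based model with full rankings, both `idTSvi` and `idTSinc` play their first ranking forever with positive probability, whichever ranking it is (Theorem 2). The cause is an exact symmetry of all fixed points of the variational updates.

Third, for one decision node we prove matching upper and lower bounds on the regret exponent (Theorem 3). With known tables, the regret is subpolynomial on all instances exactly when the child of the decision node can be recovered from the observations.

Fourth, the approximation remains useful. Maximizing the evidence lower bound of a history padded with imaginary successes gives $\tilde O(\sqrt n)$ regret (Theorem 4).

## 2. Background

### 2.1 Influence Diagrams

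A diagram is a directed acyclic graph with $K$ decision nodes and $V$ Bernoulli nodes. The Bernoulli nodes are split into observed nodes $X$ and latent nodes $Z$. An action is a tuple of items $a=(a_1,\dots,a_K)$ from a set $\mathcal A\subseteq[L]^K$. Decision node $k$ has one child $W_k\sim\mathrm{Ber}(\mu_{a_k})$, which has no other parent.

Each remaining entry of the conditional probability tables is either known or a coordinate of an unknown vector $\eta\in[0,1]^d$. We write $\theta=(\eta,\mu)$ and $p=d+L$. The joint law has the form
$$P(x,z\mid\theta,a)=H(x,z)\prod_{i=1}^p\theta_i^{s_i}(1-\theta_i)^{f_i}.$$
Here $H$ collects the known entries. The counts $s_i,f_i$ depend on $(x,z,a)$, and their total is at most $V$. Let $\mathcal X$ be the set of $x$ with $H(x,z)>0$ for some $z$.

The reward is a known function $r(X)\in[0,1]$. We write $P(x\mid w,\eta)$ and $g(w,\eta)$ for the law of $X$ and the expected reward given $W=w$. The Bernoulli relative entropy is $\mathrm{kl}$.

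### 2.2 Simple Example

The following informal calculation shows the mechanism. Let $K=1$, and let an item be clicked when it is attractive ($W=1$) and examined. Examination has known probability $\kappa<1$.

After $N$ displays without a click, the exact posterior of $\mu$ is proportional to $(1-\kappa\mu)^N$. Variational inference imputes $W=0$ in nearly all of these rounds, and its posterior behaves like $(1-\mu)^N$. Against a competitor with mean $1-\delta$, the item is then retried with probability about $\delta^N$. So $N\approx\log n/\log(1/\delta)$ unlucky displays remove it for $n$ rounds. This bad luck has probability at least $(1-\kappa)^N$, which exceeds $n^{-\epsilon}$ when $\delta$ is small.

## 3. Influence Diagram Bandits

The agent knows the diagram but not the parameter $\theta_*$. In round $t$ it chooses $a_t$ and observes $x_t\sim P(\cdot\mid\theta_*,a_t)$. Let $r(a,\theta)$ be the expected reward. The regret is
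$$R(n,\theta_*)=\mathbb E\sum_{t=1}^n\Big(\max_a r(a,\theta_*)-r(a_t,\theta_*)\Big).$$
The Bayes regret $R_B(n)$ is its average under the uniform prior on $[0,1]^p$, which is also the prior used by all algorithms. Exact Thompson sampling satisfies $R_B(n)\le\sqrt{n|\mathcal A|\log|\mathcal A|/2}$ in every diagram (Russo and Van Roy, 2016).

Our main example is the *position-based model*. Position $k$ has a latent examination node $E_k\sim\mathrm{Ber}(\kappa_k)$ and an observed click $X_k=W_kE_k$. An action lists $K$ distinct items, and the reward is $K^{-1}\sum_kX_k$.

## 4. Algorithm

### 4.1 Variational Thompson Sampling

After $t$ rounds, `idTSvi` approximates the posterior of $(\theta,z_1,\dots,z_t)$ by $q(\theta)\prod_\ell q_\ell(z_\ell)$. It maximizes the evidence lower bound (ELBO) by alternating two steps:
$$\text{E:}\quad q_\ell(z)\propto\exp\mathbb E_q\log P(x_\ell,z\mid\theta,a_\ell),\qquad\quad\text{M:}\quad q=\prod_i\mathrm{Beta}(1+S_i,1+F_i),$$
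where $S_i=\sum_\ell\mathbb E_{q_\ell}s_i$ and $F_i=\sum_\ell\mathbb E_{q_\ell}f_i$. It then samples $\theta\sim q$ and plays a maximizer of $r(\cdot,\theta)$. The M-step is optimal among all densities $q(\theta)$, so a richer family for $\theta$ would change nothing.

Substituting the E-step into the ELBO gives
$$\mathcal L(q)=\sum_{\ell=1}^t\log\tilde P_q(x_\ell\mid a_\ell)-\mathrm{KL}(q\,\|\,\mathrm{Unif}),\qquad \tilde P_q(x\mid a)=\sum_z\exp\mathbb E_q\log P(x,z\mid\theta,a).$$
Unless stated otherwise, $q$ is any *global* maximizer of $\mathcal L$. Such a $q$ is a fixed point of the two steps. The incremental variant `idTSinc` freezes $q_1,\dots,q_{t-1}$ and iterates only $q_t$ and $q$ to a fixed point.

### 4.2 Variance Inflation

The usual remedy for overconfidence is to inflate the variance. We therefore allow the sample after round $t$ to be drawn from $\prod_i\mathrm{Beta}(1+\tau_tS_i,1+\tau_tF_i)$, for a deterministic schedule $\tau_t\in(0,1]$. The original algorithms have $\tau_t=1$.

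### 4.3 Optimistic Variational Inference

Add a node $Y$ with $P(Y=1\mid X)=(1+r(X))/2$. An *imaginary success* of $a$ is a round in which $a$ is played, $Y=1$ is observed, and all other nodes are latent. The ELBO of the history padded with $\lambda$ imaginary successes is
$$\mathcal L_a(q)=\mathcal L(q)+\lambda\log\sum_x\tfrac{1+r(x)}2\,\tilde P_q(x\mid a).$$
In each round, our algorithm `idOVI` finds a pair $(a,q)$ with $\mathcal L_a(q)$ within $\gamma$ of the maximum over all pairs, and plays $a$. For a fixed $a$, the updates are those of Section 4.1, with one extra E-step shared by the imaginary rounds.

## 5. Regret Bounds

### 5.1 General Diagrams

A *relabeling* swaps the two states of some latent nodes in a way that maps the model family to itself. It permutes table entries and replaces some $\theta_i$ by $1-\theta_i$. It preserves the prior, the ELBO, and all laws $P(\cdot\mid\theta,a)$ of $X$. We say that $\theta$ is *identified by* $a$ if every $\theta'$ with $P(\cdot\mid\theta',a)=P(\cdot\mid\theta,a)$ agrees with $\theta$, after a relabeling, on $\eta$ and on the items of $a$.

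**Assumption 1.** There is $\eta^\circ\in(0,1)^d$ such that $\mathbf 1=(1,\dots,1)$ is the only maximizer of $g(\cdot,\eta^\circ)$, and $P(x\mid\mathbf 1,\eta^\circ)>0$ for all $x\in\mathcal X$.

**Assumption 2.** Either $d=0$, or almost every $\theta$ is identified by every action.

Assumption 1 says that successful items are best and that no observation rules out their success. When the tables are known, Assumption 2 requires no identifiability. Appendix A verifies both assumptions in several models. One is the cascade model with a small probability of skipping an item, which Yu et al. (2020) use to motivate their framework.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that not all actions use the same set of items. For every constant $\tau\in(0,1]$, `idTSvi` has*
$$R_B(n)=n^{1-o(1)}.$$
*More precisely, for every $\epsilon>0$ there is a nonempty open set on which $R(n,\theta_*)=\Omega(n^{1-\epsilon})$ almost everywhere.*

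The proof is in Appendix C. It finds instances on which the algorithm explores at most $\epsilon\log n$ times, although each exploration carries a bounded amount of information.

### 5.2 Position-Based Model

Theorem 1 excludes problems in which every action uses every item. One might expect these to be safe, since no item can be neglected. In fact, the failure can be more severe.

**Theorem 2.** *Consider the position-based model with $L=K\ge2$ and unknown $\theta_*=(\kappa,\mu)\in(0,1)^{2K}$.*

*(a) Let $b$ be any ranking whose click probabilities $\mu_{b_k}\kappa_k$ are distinct, and let $t\tau_t/\log t\to\infty$. Run `idTSvi` or `idTSinc` with arbitrary fixed points. With positive probability, $a_t=b$ for all $t$. Hence $R(n,\theta_*)=\Omega(n)$ for almost every $\theta_*$, and $R_B(n)=\Omega(n)$.*

*(b) Let $K=2$. If $t\tau_t$ is nondecreasing, then there is no $\epsilon>0$ for which `idTSvi` has $R_B(n)=O(n^{1-\epsilon})$.*

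The proof is in Appendix D. Playing $b$ reveals only the products $\mu_{b_k}\kappa_k$. We show that every fixed point gives the two factors exactly the same distribution, which concentrates at the square root of the product. The best items then appear to occupy the best positions, so $b$ confirms itself.

The condition in (b) says only that the effective sample size $t\tau_t$ does not shrink as data arrive.

### 5.3 Exact Exponent

Let $K=1$ and $\mathcal A=[L]$, with an arbitrary diagram below $W$. Fix $\theta_*=(\eta,\mu)\in(0,1)^p$ with $\mu_1>\dots>\mu_L$ and $g(1,\eta)>g(0,\eta)$. Define
$$P_m=mP(\cdot\mid1,\eta)+(1-m)P(\cdot\mid0,\eta),\qquad\sigma_m(x)=\frac{P_1(x)-P_0(x)}{P_m(x)},$$
$$I(m)=\min\{\mathrm{KL}(Q\,\|\,P_{\mu_1}):\mathbb E_Q\sigma_m\le0\},\qquad\rho=\inf_{0<m<\mu_2}\frac{I(m)}{\mathrm{kl}(m,\mu_2)},$$
where $Q$ ranges over distributions on $\mathcal X$. The numerator of $\rho$ is the rate at which the observations can make the best item look like $m$. The denominator is the rate at which the algorithm then dismisses it.

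**Theorem 3.** *Let $L\ge2$ and let $\theta_*$ be identified by every action, which is automatic if $d=0$. For every constant $\tau\in(0,1]$, `idTSvi` satisfies*
$$\lim_{n\to\infty}\frac{\log R(n,\theta_*)}{\log n}=\max\Big\{0,\,1-\frac\rho\tau\Big\}.$$

**Corollary 1.** *Let $\tau=1$ and $d=0$. As $\mu_2\uparrow\mu_1$, the limit inferior of this exponent is at least*
$$\frac{\mathbb E\,\mathrm{Var}(W\mid X)}{\mathrm{Var}(W)},\qquad W\sim\mathrm{Ber}(\mu_1).$$
*The exponent is zero on all instances if and only if $W$ is a function of $X$.*

The proofs are in Appendix E. The ratio in Corollary 1 is the *fraction of missing information*, which is also the local convergence rate of EM (Dempster et al., 1977). The condition that $W$ be a function of $X$ is what Yu et al. (2020) call being de facto observed.

In the example of Section 2.2, $I(m)=\mathrm{kl}(\kappa m,\kappa\mu_1)$. Letting $m\to0$ gives $\rho\le\log(1-\kappa\mu_1)/\log(1-\mu_2)$. For $\kappa=0.2$, $\mu_1=0.95$, and $\mu_2=0.9$, the regret exponent at $\tau=1$ exceeds $0.9$.

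### 5.4 Optimistic Variational Inference

Let $D$ be the dimension of the linear span of the functions $a\mapsto r(a,\theta)$. We always have $D\le|\mathcal A|$, and $D\le LK$ in the position-based model.

**Theorem 4.** *For every diagram, every $\theta_*$, and all integers $n\ge2$ and $1\le\lambda\le n$, `idOVI` satisfies*
$$R(n,\theta_*)=O\Big(\frac{n\,(p\log(Vn)+\gamma)}{\lambda}+\lambda D\log(nD)\Big),$$
*with an absolute constant. If $\gamma=O(p\log n)$, tuning $\lambda$ gives $R(n,\theta_*)=\tilde O(\sqrt{Dpn})$.*

The proof is in Appendix F. The theorem needs no monotonicity, no identifiability, and no observability of latent nodes. It does assume approximate global optimization, and we make no claim about running time.

## 6. Related Work

Urteaga and Wiggins (2018) and Yu et al. (2020) proposed mean-field Thompson sampling for latent variable models. Phan et al. (2019) and Huang et al. (2023) constructed approximations with small divergence from the posterior and linear regret. Phan et al. also observed under-exploration by mean-field inference in simulations. Vashishtha and Maillard (2026) proved linear regret for a Laplace approximation that tracks a local mode, and noted the same local trapping for Gaussian variational inference. Our lower bounds concern the global optimum of the ELBO and cover a whole class of models. On the positive side, Clavier et al. (2024) analyzed Gaussian variational inference in linear bandits, and Jaiswal et al. (2026) related variance inflation to tempering.

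Wang and Titterington (2005) showed that variational Bayes understates the posterior variance in mixture models, and traced this to the complete-data information. Theorems 1 and 3 concern the large-deviation form of this effect under adaptive sampling.

Our changes of measure follow Lai and Robbins (1985). The closest analysis is that of Fan and Glynn (2021). They express regret tails through ratios of divergences and show that misspecification causes polynomial regret. Our $\rho$ has the same form, but the model is correct and inference itself creates the mismatch. The waiting-time argument in our upper bound follows Agrawal and Goyal (2013). Self-confirming estimates, as in Theorem 2, are classical for greedy adaptive control (Borkar and Varaiya, 1979).

Theorem 4 adapts known ideas. It is a variational form of reward-biased estimation (Kumar and Becker, 1982; Zhang, 2022), and its proof follows Liu et al. (2023). Encoding the reward as a binary node goes back to Cooper (1988). Bounds like Lemma 2 are standard in the theory of variational Bayes (Alquier and Ridgway, 2020).

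## 7. Conclusions

Mean-field inference over latent nodes removes the exploration guarantee of Thompson sampling. Better optimization and constant variance inflation do not restore it. The value of the ELBO is nevertheless accurate to $O(p\log(Vn))$, and this suffices for $\tilde O(\sqrt n)$ regret.

Our lower bounds are asymptotic and concern updates that are run to convergence. They do not contradict the finite-horizon experiments of Yu et al. (2020) or their theorem for exact sampling. We leave open the exact per-instance exponent for $K>1$ and diagrams outside our assumptions, such as the noiseless rank-1 bandit.

## A. Discussion of Assumptions

**Known tables.** Here $d=0$, so only Assumption 1 needs checking. It holds in each of the following models.

1. Any diagram in which all $W_k$ are latent, all table entries lie in $(0,1)$, and $g$ is strictly increasing in each $w_k$.
2. The position-based model with known $\kappa_k\in(0,1)$. Here $g(w)=K^{-1}\sum_k\kappa_kw_k$, and all click patterns are possible at $w=\mathbf 1$.
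3. The cascade model in which the user overlooks each item independently with known probability $s\in(0,1)$. Here $g(w)=1-s^{\sum_kw_k}$. At $w=\mathbf 1$, a click at any position is possible, and so is no click.
4. The rank-1 bandit with $P(X=1\mid w)=\kappa w_1w_2$ and known $\kappa\in(0,1)$.

**All tables unknown.** Give each decision node its own pool of items. Let each latent $W_k$ have three observed children with no other parent, and let the reward be a further observed node with parents $W_1,\dots,W_K$. Assumption 1 holds for a suitable interior $\eta^\circ$.

A two-class latent model with three binary indicators is identified up to a swap of classes whenever the class weights are positive and each indicator depends on the class. This is a case of Kruskal's theorem (see Allman et al., 2009). It identifies the item means and the indicator tables. The joint law of $W$ and the reward then follows by inverting a tensor product of invertible $2\times2$ matrices. So Assumption 2 holds.

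## B. Preliminary Lemmas

Let $N_a$ be the number of plays of $a$ and $\hat Q_a$ the empirical law of its observations. Write $\mathrm{KL}_a(\theta)=\mathrm{KL}(\hat Q_a\,\|\,P(\cdot\mid\theta,a))$, and let $\Lambda_t(\theta)$ be the log-likelihood of the first $t$ rounds.

The *pseudo-count* of coordinate $i$ is $T_i=S_i+F_i$. For an item, it equals the number of times that the item has been used. We put $\hat m_i=S_i/T_i$, and denote the mean of $q$ by $\bar\theta$, so that $\bar\theta_i=(S_i+1)/(T_i+2)$.

Let $\psi$ be the digamma function and $\phi(s)=e^{\psi(1+s)}$. For $x\ge1$, we have $\log(x-\frac12)<\psi(x)<\log x$ and $\psi'(x)e^{\psi(x)}<1$ (Elezović et al., 2000). Thus
$$\phi(s)=s+\omega(s),\qquad\text{where }\omega:[0,\infty)\to(\tfrac12,1)\text{ is decreasing}.\tag{1}$$
The E-step replaces $\theta_i$ and $1-\theta_i$ by their *geometric means* under $q$, which are $\phi(S_i)/\phi(T_i+1)$ and $\phi(F_i)/\phi(T_i+1)$. By (1) and Jensen's inequality, each geometric mean is at least half of the corresponding mean and within $1/(T_i+2)$ of it.

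We also use the box $J_h(\theta)=\prod_i[(1-h)\theta_i,(1-h)\theta_i+h]$. Every $\theta'\in J_h(\theta)$ has $\theta_i'\ge(1-h)\theta_i$ and $1-\theta_i'\ge(1-h)(1-\theta_i)$. Therefore
$$P(x,z\mid\theta',a)\ge(1-h)^VP(x,z\mid\theta,a).\tag{2}$$

**Lemma 1.** *The density of $B\sim\mathrm{Beta}(1+Nm,1+N(1-m))$ at $y$ lies between $e^{-N\mathrm{kl}(m,y)}$ and $3(N+1)e^{-N\mathrm{kl}(m,y)}$. The latter expression also bounds $P(B\ge y)$ for $y\ge m$, and $P(B\le y)$ for $y\le m$. If $m'\le\min\{m,y\}$ and $y<y'<1$, then*
$$P(B>y)\ge(y'-y)e^{-N\mathrm{kl}(m',y')}.$$

*Proof.* The density is proportional to $e^{-N\mathrm{kl}(m,y)}\le1$. For $h=1/(N+1)$, this function is at least $(1-h)^N\ge1/3$ on $J_h(m)$. So its integral lies in $[1/(3N+3),1]$. The tail bounds follow because $\mathrm{kl}(m,\cdot)$ increases away from $m$. For the last claim, $B$ is stochastically increasing in $m$. Replace $m$ by $m'$ and integrate over $[y,y']$. ∎

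**Lemma 2.** *For every $q$, we have $\tilde P_q(x\mid a)\le P(x\mid\bar\theta,a)$. For every $\theta$, we have $\max_q\mathcal L(q)\ge\Lambda_t(\theta)-p\log(Vt+1)-1$. Hence a global maximizer satisfies*
$$\sum_aN_a\mathrm{KL}_a(\bar\theta)\le\sum_aN_a\mathrm{KL}_a(\theta)+p\log(Vt+1)+1.\tag{3}$$

*Proof.* The first claim is Jensen's inequality, and it gives $\mathcal L(q)\le\Lambda_t(\bar\theta)$. For the second, take $q$ uniform on $J_h(\theta)$ with $h=1/(Vt+1)$, and use (2) and $(1-h)^{Vt}\ge1/e$. ∎

**Lemma 3.** *Fix $\theta'\in(0,1)^p$. Consider histories of length $t\to\infty$ with $\sum_aN_a\mathrm{KL}_a(\theta')=o(t)$, and let $b$ be the most played action. Then $P(\cdot\mid\bar\theta,b)-P(\cdot\mid\theta',b)\to0$. If $\theta'$ is identified by $b$, then after a relabeling, $\bar\theta_i\to\theta_i'$ and $T_i=\Omega(t)$ for all unknown table entries and all items of $b$.*

*Proof.* We have $N_b\ge t/|\mathcal A|$. So both $\mathrm{KL}_b(\theta')$ and, by (3), $\mathrm{KL}_b(\bar\theta)$ tend to zero. Pinsker's inequality gives the first claim. Under identification, compactness of $[0,1]^p$ gives the convergence of $\bar\theta_i$.

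The items of $b$ have $T_i\ge N_b$. An identified table entry $i$ must have $s_i+f_i\ge1$ at some $(x,z)$ with $H(x,z)>0$. The pair $(b,x)$ occurs in $\Omega(t)$ rounds. In these rounds $q_\ell(z)$ is bounded away from zero, because the relevant geometric means are bounded away from zero and $\tilde P_q\le1$. Thus $T_i=\Omega(t)$. ∎

Lemma 3 holds along every sequence, so it holds uniformly over any family of histories on which its hypothesis is uniform. A relabeled $q$ is again a global maximizer and induces the same law of the next action. We therefore apply relabelings without further mention.

In Appendices C–E, each action has an infinite i.i.d. *stack* of observations, and its $N$-th play reveals the $N$-th entry. When we fix the stacks, we also fix any randomness of the optimizer. Only the sampling of $\theta$ then remains random.

**Lemma 4.** *Fix the stacks. For each $t$, let $\mathcal H_t$ be a set of histories of length $t$ that has positive probability. Suppose that from any history in $\mathcal H_t$, the next history lies outside $\mathcal H_{t+1}$ with probability at most $\epsilon_t$, where $\sum_t\epsilon_t<\infty$. Then, with positive probability, the history lies in $\mathcal H_t$ for all large $t$.*

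*Proof.* Choose $t_0$ with $\sum_{t\ge t_0}\epsilon_t<1$, condition on $\mathcal H_{t_0}$, and take a union bound. ∎

## C. Proof of Theorem 1

Fix an action $b$ whose item set $B$ is minimal under inclusion. Call an action *inside* if all its items lie in $B$, and *outside* otherwise. By minimality, every inside action uses all of $B$. By hypothesis, an outside action exists. The *inside coordinates* are $\eta$ and $(\mu_j)_{j\in B}$.

By Assumption 1, there is $c\in(0,1)$ such that, for all $\eta$ near $\eta^\circ$, we have $P(x\mid\mathbf 1,\eta)\ge c$ on $\mathcal X$ and $g(\mathbf 1,\eta)-g(w,\eta)\ge c$ for $w\ne\mathbf 1$. For such $\eta$,
$$c\max_k(1-\mu_{a_k})\le g(\mathbf 1,\eta)-r(a,\theta)\le K\max_k(1-\mu_{a_k}).\tag{4}$$

Fix $\epsilon>0$. We choose a small $\delta>0$ below. The constants in $O(\delta)$, $O(\delta^2)$, and $O(\sqrt\delta)$ depend only on the diagram and $\eta^\circ$.

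**Step 1: The instances.** Let $U_\delta$ be the open set defined by
$$\|\eta-\eta^\circ\|_\infty<\delta,\qquad\mu_j\in(1-\delta,1-\delta+\delta^2)\ \ (j\in B),\qquad\mu_j\in(1-\delta^2,1)\ \ (j\notin B).$$
On $U_\delta$, with $e_k$ the $k$-th unit vector,
$$r(a,\theta)=g(\mathbf 1,\eta)-\delta\sum_{k:a_k\in B}\big(g(\mathbf 1,\eta)-g(\mathbf 1-e_k,\eta)\big)+O(\delta^2).$$
So every inside action has gap at least $c\delta/2$.

Fix $\theta_*\in U_\delta$. If $d>0$, assume that it is identified by every action, which excludes a null set. Let $\theta'$ equal $\theta_*$ on the inside coordinates and $1/2$ elsewhere. Let $\theta^\circ$ have tables $\eta^\circ$, means $1$ on $B$, and means $1/2$ elsewhere.

In Steps 2–4 the stacks are drawn under $\theta'$. We fix stacks whose empirical laws converge, as they do almost surely. Let $\mathcal H_t$ be the set of histories in which every outside action has $N_a\le\epsilon\log t+1$. It has positive probability, since by (4) every sample near $\theta^\circ$ selects an inside action. The claims below hold for all large $t$, uniformly over $\mathcal H_t$.

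**Step 2: Inside coordinates.** We claim that
$$|\bar\theta_i-\theta_i^\circ|=O(\delta)\quad\text{and}\quad T_i=\Omega(t)\qquad\text{for every inside coordinate }i.\tag{5}$$
The most played action $b'$ is inside, and Lemma 3 applies to $\theta'$. If $d>0$, then $\theta'$ is identified by $b'$, and (5) follows.

If $d=0$, Lemma 3 and (4) give $r(b',\bar\theta)\ge g(\mathbf 1)-K\delta-o(1)$. Applying (4) to $\bar\theta$ gives $1-\bar\mu_j\le2K\delta/c$ for $j\in B$. Also $T_j\ge N_{b'}$. This proves (5).

**Step 3: Outside coordinates.** The history can leave $\mathcal H_{t+1}$ only through a play of an outside action $a$ with $N_a>\epsilon\log t$. Fix such an $a$. The slack in (3) is too large for so few observations, so we compare ELBOs on the outside coordinates alone.

Let $q'$ equal $q$ on the inside coordinates and be uniform on $[\frac12-\delta,\frac12+\delta]$ in each other coordinate. By (5), the geometric means under $q'$ are within $O(\delta)$ of $\theta_i^\circ$ and $1-\theta_i^\circ$. So for every action $a'$, both $\tilde P_{q'}(x\mid a')$ and $P(x\mid\theta',a')$ are within $O(\delta)$ of $P(x\mid\theta^\circ,a')\ge2^{-K}c$. Hence
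$$\log\tilde P_{q'}(x\mid a')\ge\log P(x\mid\theta',a')-O(\delta).$$
Inside rounds contribute equally to $\mathcal L(q)$ and $\mathcal L(q')$, and so do the prior terms of inside coordinates. Therefore $\mathcal L(q)\ge\mathcal L(q')$ and the first claim of Lemma 2 give
$$\sum_{a'\text{ outside}}N_{a'}\mathrm{KL}_{a'}(\bar\theta)\le\sum_{a'\text{ outside}}N_{a'}\big(\mathrm{KL}_{a'}(\theta')+O(\delta)\big)+L\log\frac1{2\delta}.$$
Every $N_{a'}$ here is at most $N_a+1$, and $N_a\to\infty$. So the right side is $(O(\delta)+o(1))N_a$, and $\mathrm{KL}_a(\bar\theta)=O(\delta)$.

The action $a$ contains an item with mean $1/2$ under $\theta'$. By Pinsker's inequality, (4), and (5), for small $\delta$,
$$r(a,\bar\theta)\le r(a,\theta')+O(\sqrt\delta)\le g(\mathbf 1,\bar\eta)-c/4.$$
By (4), some item $j$ of $a$ has $1-\bar\mu_j\ge c/(4K)$. This item satisfies
$$T_j\ge N_a>\epsilon\log t,\qquad1-\hat m_j\ge c/(5K).$$

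**Step 4: Exploration stops.** Let $\theta$ be the next sample. By (5) and Lemma 1, its inside coordinates are within $O(\delta)$ of $\theta^\circ$, except with probability $e^{-\Omega(t)}$. In that case, by (4), $r(a,\theta)\ge r(b,\theta)$ requires $\mu_j\ge1-C\delta$, where $C$ does not depend on $\delta$. For small enough $\delta$,
$$\mathrm{kl}(\hat m_j,1-C\delta)\ge\frac c{5K}\log\frac1{C\delta}-\log2\ge1+\frac2{\tau\epsilon}.$$
By Lemma 1 and $\tau T_j+1\le e^{\tau T_j}$, the event $\mu_j\ge1-C\delta$ has probability at most $3e^{-2T_j/\epsilon}\le3t^{-2}$.

Lemma 4 thus applies for almost all stacks. Hence $\liminf_nP_{\theta'}(\mathcal H_n)>0$.

**Step 5: Change of measure.** Inside rounds have the same law under $\theta_*$ and $\theta'$. In an outside round, the likelihood ratio is at least $P(x\mid\theta_*,a)\ge(1-\delta)^Kc\ge c/2$. Therefore
$$P_{\theta_*}(\mathcal H_n)\ge(c/2)^{|\mathcal A|(\epsilon\log n+1)}P_{\theta'}(\mathcal H_n).$$
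On $\mathcal H_n$, all but $O(\log n)$ rounds have gap at least $c\delta/2$. So
$$R(n,\theta_*)=\Omega\big(n^{1-\epsilon|\mathcal A|\log(2/c)}\big)$$
for almost every $\theta_*\in U_\delta$. Fatou's lemma gives the same rate for $R_B(n)$. The constant $c$ does not depend on $\epsilon$, which is arbitrary. ∎

## D. Proof of Theorem 2

### D.1 Part (a)

Suppose that only $b$ has been played. The updates then separate over positions. Fix a position, write $(\mu,\kappa)$ for its two parameters, and let $\pi$ be its true click probability. A click forces $W=E=1$.

**Step 1: Every fixed point is symmetric.** Suppose that $\mu$ and $\kappa$ have the same fixed counts, $A$ successes and $B$ failures, and that some rounds without a click remain to be imputed. Let $u,v,w>0$ be the total weights that these rounds give to $(W,E)=(1,0),(0,1),(0,0)$. The M-step gives counts $(A+u,B+v+w)$ to $\mu$ and $(A+v,B+u+w)$ to $\kappa$. At a fixed point, the E-step gives
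$$u\,\phi(B+v+w)=w\,\phi(A+u),\qquad v\,\phi(B+u+w)=w\,\phi(A+v).$$
Suppose that $u>v$, and subtract the second equation from the first. By (1), the left side is
$$(u-v)(B+w)+u\,\omega(B+v+w)-v\,\omega(B+u+w)>(u-v)w.$$
The right side is
$$(u-v)w+w\big(\omega(A+u)-\omega(A+v)\big)\le(u-v)w.$$
This is a contradiction. The case $u<v$ is symmetric, so $u=v$.

For `idTSvi`, apply this with $A$ equal to the number of clicks and $B=0$. For `idTSinc`, apply it by induction, with $(A,B)$ equal to the frozen counts. In both cases, $\mu$ and $\kappa$ have the same counts $(S,F)=(tm_t,\,t(1-m_t))$ after $t$ rounds.

**Step 2: $m_t\to\sqrt\pi$ almost surely.** A round without a click that is imputed at time $t$ adds
$$\frac{\phi(S)}{2\phi(S)+\phi(F)}=\frac{m_t}{1+m_t}+O(1/t)$$
to $S$. For `idTSvi`, with empirical click rate $\hat\pi_t$, this gives $m_t=\hat\pi_t+(1-\hat\pi_t)m_t/(1+m_t)+O(1/t)$. Equivalently, $m_t^2=\hat\pi_t+O(1/t)$.

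For `idTSinc`, with click indicator $X_t$, it gives
$$m_t=m_{t-1}+\frac{X_t-m_{t-1}^2}{t(1+m_{t-1})}+O(t^{-2}).$$
Put $G_t=(m_t-\sqrt\pi)^2$. Since $(m+\sqrt\pi)/(1+m)\ge\sqrt\pi$,
$$\mathbb E[G_t\mid\text{past}]\le(1-2\sqrt\pi/t)\,G_{t-1}+O(t^{-2}).$$
By the almost-supermartingale theorem of Robbins and Siegmund (1971), almost surely $G_t$ converges and $\sum_tG_t/t<\infty$. So $G_t\to0$.

**Step 3: The ranking confirms itself.** Fix stacks for which Step 2 holds at all positions. The numbers $\sqrt{\pi_k}$ are distinct. Let $\xi>0$ be less than half of their smallest distance.

Suppose that the sampled $\mu_{b_k}$ and $\kappa_k$ are within $\xi$ of $\sqrt{\pi_k}$ for all $k$. Then the two sequences have the same strict order, and $b$ is the unique best ranking by the rearrangement inequality. This event has positive probability in every round. By Lemma 1, for large $t$ it fails with probability $e^{-\Omega(t\tau_t)}$, which is summable. So $b$ is played forever with positive probability.

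For almost every $\theta_*$, some suboptimal ranking has distinct click probabilities. This gives $R(n,\theta_*)=\Omega(n)$, and Fatou's lemma gives $R_B(n)=\Omega(n)$. ∎

### D.2 Part (b)

Suppose that $R_B(n)=O(n^{1-2\epsilon})$ for some $\epsilon\in(0,\frac12)$. Then $\sum_kR_B(2^k)2^{-k(1-\epsilon)}<\infty$. So almost every $\theta$ is *good*, meaning that $R(n,\theta)=O(n^{1-\epsilon})$. By part (a), there is $M$ such that $n\tau_n\le M\log n$ for infinitely many $n$.

Let $b=(1,2)$. It is strictly optimal exactly when $\log(\mu_1/\mu_2)$ and $\log(\kappa_1/\kappa_2)$ have the same sign, and its click probabilities determine only their sum. By Fubini's theorem, for every small $\delta$ there are good $\theta,\tilde\theta$ within $\delta$ of $(\frac12,\frac12,\frac12,\frac12)$ with the following properties. They give $b$ the same click probabilities, and $b$ is strictly optimal under $\theta$ and strictly suboptimal under $\tilde\theta$.

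Let $N$ count the plays of the other ranking in the first $t$ rounds. Each such play has likelihood ratio at most $e^{C\delta}$, for an absolute constant $C$. By Markov's inequality, $P_{\tilde\theta}(N\le t/2)$ and $P_\theta(N>t/2)$ are both $O(t^{-\epsilon})$. So
$$P_\theta\Big(N\le\frac{\epsilon\log t}{2C\delta}\Big)=O(t^{-\epsilon/2}).$$
Thus, with probability tending to one under $\theta$, both rankings have at least $\epsilon\log t/(2C\delta)$ plays.

By the law of the iterated logarithm, the right side of (3) is eventually at most $5\log t$. Pinsker's inequality then gives $\bar\mu_j\bar\kappa_k=\frac14+O(\sqrt{\delta/\epsilon})$ for all $j,k$. All four pseudo-counts equal $t$. Hence all four values $\hat m_i$ exceed $1/6$, and there is a deterministic $\zeta=O(\sqrt{\delta/\epsilon})$ that bounds both the difference of the two item values and the difference of the two position values.

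For each of these two pairs, let $m$ be the smaller value and consider the interval $[m-2\zeta,m-\zeta]$. For $y$ in this interval and either member $i$ of the pair,
$$\mathrm{kl}(\hat m_i,y)\le\frac{(\hat m_i-y)^2}{y(1-y)}\le72\zeta.$$
These intervals define a box of volume $\zeta^4$, and each ranking is optimal on half of it. By Lemma 1, the suboptimal ranking is played next with probability at least $\frac12\zeta^4e^{-288\zeta t\tau_t}$.

Take $n$ with $n\tau_n\le M\log n$ and sum over $t\in[n/2,n)$. Since $t\tau_t\le M\log n$, we get $R(n,\theta)=\Omega(n^{1-288M\zeta})$ along these $n$. For small $\delta$, this contradicts the goodness of $\theta$. ∎

## E. Proof of Theorem 3

The score $\sigma_m(x)$ is nonincreasing in $m$, and $\mathbb E_{P_\mu}\sigma_m$ has the sign of $\mu-m$. So $I$ is nonincreasing, and it is positive and finite on $(0,\mu_1)$. It follows that $0<\rho<\infty$.

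### E.1 Location of the Fixed Point

Fix an item with $N$ plays, counts $(S,F)$, $\hat m=S/N$, and empirical law $\hat Q$. Define $\tilde\sigma_m$ like $\sigma_m$, with the table entries and their complements replaced by their geometric means. Put $\tilde m=\phi(S)/(\phi(S)+\phi(F))$.

Given $x$, the E-step imputes $W=1$ with probability $\tilde m+\tilde m(1-\tilde m)\tilde\sigma_{\tilde m}(x)$. By (1), $S-N\tilde m=\omega(F)\tilde m-\omega(S)(1-\tilde m)$. Hence $|\tilde m-\hat m|\le1/N$, and at a fixed point
$$N\,\mathbb E_{\hat Q}\tilde\sigma_{\tilde m}=\frac{\omega(F)}{1-\tilde m}-\frac{\omega(S)}{\tilde m}\in\Big(-\frac1{\tilde m},\ \frac1{1-\tilde m}\Big).$$
When Lemma 3 applies to $\theta_*$, we have $\tilde\sigma_m\to\sigma_m$ locally uniformly in $m\in(0,1)$. Also, $\tilde\sigma_m$ is nonincreasing in $m$. So for fixed $m\in(0,1)$ and $\xi>0$, and all large $t$ and $N$,
$$\mathbb E_{\hat Q}\sigma_m<-\xi\ \Rightarrow\ \hat m<m,\qquad\quad\mathbb E_{\hat Q}\sigma_m>\xi\ \Rightarrow\ \hat m>m.\tag{6}$$
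In particular, $\hat Q\to P_\mu$ implies $\hat m\to\mu$.

By Lemmas 1 and 3, the sampled tables satisfy $g(1,\cdot)>g(0,\cdot)$ except with probability $e^{-\Omega(t)}$. When they do, the item with the largest sample is played.

### E.2 Lower Bound

Fix $m\in(0,\mu_2)$, $\epsilon>0$, and $y\in(\max\{m,\mu_3\},\mu_2)$, where $\mu_3=0$ if $L=2$. Since $\sigma_m$ takes a negative value, there is $Q$ with $\mathbb E_Q\sigma_m<0$ and $\mathrm{KL}(Q\|P_{\mu_1})\le I(m)+\epsilon$. Draw the stack of item 1 from $Q$, and the other stacks under $\theta_*$.

Let $\mathcal H_t$ be the set of histories with $N_j\le c_j\log t+1$ for all $j\ne2$, where
$$c_1=\frac{1+\epsilon}{\tau\,\mathrm{kl}(m,y)},\qquad c_j=\frac2{\tau\,\mathrm{kl}(\mu_j,y)}\quad(j\ge3).$$
This set has positive probability, because playing only item 2 does. For almost all stacks, Lemma 3 applies to $\theta_*$ on $\mathcal H_t$. So the sample of item 2 exceeds $y$ except with probability $e^{-\Omega(t)}$.

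If $N_1>c_1\log t$, then $\hat m_1<m$ by (6). By Lemma 1, the sample of item 1 then exceeds $y$ with probability at most $t^{-1-\epsilon+o(1)}$. If $j\ge3$ and $N_j>c_j\log t$, the corresponding probability is at most $t^{-2+o(1)}$. By Lemma 4, the probability of $\mathcal H_n$ stays bounded away from zero.

By the strong law, almost surely for large $n$, the log-likelihood ratio of $Q$ to $P_{\mu_1}$ is at most $c_1(I(m)+2\epsilon)\log n$ on every prefix of the stack of length at most $c_1\log n+1$. Changing measure gives
$$R(n,\theta_*)=\Omega\big(n^{1-c_1(I(m)+2\epsilon)}\big).$$
Let $\epsilon\to0$ and $y\uparrow\mu_2$, and optimize over $m$. The limit inferior of $\log R(n,\theta_*)/\log n$ is then at least $1-\rho/\tau$. It is also at least $0$, because the first round has positive regret.

### E.3 Upper Bound

Fix $\rho'\in(0,\rho)$ and $\epsilon\in(0,\frac12)$, and let $m^*=(\mu_1+\mu_2)/2$. For $0<m\le m^*$,
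$$I(m)\ge\rho'\,\mathrm{kl}(\min\{m,\mu_2\},\mu_2)+(1-\rho'/\rho)\,I(m^*).$$
By uniform continuity of $\mathrm{kl}$ on $[0,m^*]\times[\mu_2,m^*]$, there is a grid $0=m_0<\dots<m_G$, with $y=m_{G-1}>\mu_2$ and $y'=m_G<m^*$, such that
$$I(m_i)>\rho'k_i,\qquad\text{where }k_i=\mathrm{kl}(m_{i-1},y'),\quad i=1,\dots,G.$$
By compactness, these strict inequalities persist if the constraint in $I(m_i)$ is relaxed to $\mathbb E_Q\sigma_{m_i}\le\xi$, for a small $\xi>0$. Let $\hat Q^N$ be the empirical law of the first $N$ entries in the stack of item 1. By the method of types, for large $N$,
$$P\big(\mathbb E_{\hat Q^N}\sigma_{m_i}\le\xi\big)\le e^{-N\rho'k_i}.\tag{7}$$

Call the stacks *typical* if, for each item, the empirical law of each prefix of length in $[n^\epsilon,n]$ is within $n^{-\epsilon/4}$ of the true law. By Hoeffding's inequality, this fails with probability $o(1/n)$. Fix typical stacks. Lemma 3 then applies uniformly to all histories with $n^{2\epsilon}\le t\le n$, and we consider only these rounds.

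Suppose that $N_1=N$ is large, and let $i\ge1$ be the smallest index with $\mathbb E_{\hat Q^N}\sigma_{m_i}\le\xi$. Then $\hat m_1\ge m_{i-1}$ by (6). By Lemma 1, the sample of item 1 exceeds $y$ with probability at least
$$\pi_N=(y'-y)e^{-\tau Nk_i}.$$
If there is no such index, then $\hat m_1>y'$ and we can take $\pi_N=1/2$. For bounded $N$, Lemma 1 with $m'=0$ gives a positive constant $\pi_N$. In all cases, $\pi_N$ depends only on the stack. By (7), uniformly in $N$,
$$\mathbb E\min\{n,1/\pi_N\}=O\Big(1+\sum_ie^{-N\rho'k_i}\min\{n,e^{\tau Nk_i}\}\Big)=O\big(n^{\max\{0,1-\rho'/\tau\}}\big).\tag{8}$$

Call a round *open* if the sampled tables satisfy $g(1,\cdot)>g(0,\cdot)$ and all suboptimal items have samples at most $y$. Given the history, this event is independent of the sample of item 1. So, given the stacks, the expected number of open rounds with $N_1=N$ is at most $\min\{n,1/\pi_N\}$.

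Except with probability $e^{-\Omega(n^\epsilon)}$ per round, the sampled tables have the correct order, and each item with at least $n^\epsilon$ plays has its sample on the same side of $y$ as its true mean. In that case, a suboptimal item with at least $n^\epsilon$ plays can be chosen only in an open round with $N_1<n^\epsilon$. Summing (8) over $N<n^\epsilon$ gives
$$R(n,\theta_*)=O\big(n^{2\epsilon}+n^{\epsilon+\max\{0,1-\rho'/\tau\}}\big).$$
Let $\epsilon\to0$ and $\rho'\uparrow\rho$. ∎

### E.4 Proof of Corollary 1

Taking $Q=P_m$ shows that $I(m)\le\mathrm{KL}(P_m\|P_{\mu_1})$. Let $\mu_2\uparrow\mu_1$, and then $m\uparrow\mu_1$. This gives $\limsup\rho\le\mu_1(1-\mu_1)\,\mathbb E\sigma_{\mu_1}^2$. Since $\mathbb E[W\mid X]=\mu_1+\mu_1(1-\mu_1)\sigma_{\mu_1}(X)$, the right side equals $\mathrm{Var}(\mathbb E[W\mid X])/\mathrm{Var}(W)$. This proves the bound, which is positive unless $W$ is a function of $X$.

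If $W$ is a function of $X$, then $I(m)=\mathrm{kl}(m,\mu_1)\ge\mathrm{kl}(m,\mu_2)$ for $m<\mu_2$. So $\rho\ge1$ and the exponent is zero. ∎

## F. Proof of Theorem 4

**Step 1: Concentration.** Put $\Delta_\theta(a)=r(a,\theta)-r(a,\theta_*)$. The Bhattacharyya coefficient of $P(\cdot\mid\theta,a)$ and $P(\cdot\mid\theta_*,a)$ is at most $\sqrt{1-\mathrm{TV}^2}\le e^{-\Delta_\theta(a)^2/2}$, where $\mathrm{TV}$ is their total variation distance. So
$$\int_{[0,1]^p}\exp\Big\{\tfrac12\Big(\Lambda_t(\theta)-\Lambda_t(\theta_*)+\sum_{\ell\le t}\Delta_\theta(a_\ell)^2\Big)\Big\}\,d\theta$$
is a nonnegative supermartingale that starts at $1$. With probability at least $1-1/n$, it never exceeds $n$.

Let $h=1/(Vn+1)$. By (2), replacing $\theta$ by a point of $J_h(\theta)$ lowers $\Lambda_t$ by at most $1$ and changes each $\Delta_\theta(a)$ by at most $1/n$. Restricting the integral to this box gives, for all $\theta$ and $t\le n$,
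$$\Lambda_t(\theta)-\Lambda_t(\theta_*)+\sum_{\ell\le t}\Delta_\theta(a_\ell)^2\le2p\log(Vn+1)+2\log n+3.\tag{9}$$

**Step 2: Optimism.** Let $\bar\theta_t$ be the mean of the distribution chosen in round $t$. Write $\Delta_t=\Delta_{\bar\theta_t}$ and $r_*=\max_ar(a,\theta_*)$. The proof of Lemma 2 applies to the padded history, which has at most $2n$ rounds. It gives
$$\Lambda_{t-1}(\bar\theta_t)+\lambda\log(1+r(a_t,\bar\theta_t))\ge\Lambda_{t-1}(\theta_*)+\lambda\log(1+r_*)-p\log(2Vn+1)-1-\gamma.$$
Let $U_t=\sum_{\ell<t}\Delta_t(a_\ell)^2$. The slope of $\log(1+x)$ on $[0,1]$ lies in $[\frac12,1]$. So on the event (9),
$$\tfrac12\big(r_*-r(a_t,\theta_*)\big)\le\frac{\beta-U_t}\lambda+|\Delta_t(a_t)|,\qquad\beta=O(p\log(Vn)+\gamma).\tag{10}$$

**Step 3: Summation.** By the existence of barycentric spanners (Awerbuch and Kleinberg, 2008), there are actions $b_1,\dots,b_D$ and vectors $v(a)\in[-1,1]^D$ such that $f(a)=\sum_iv_i(a)f(b_i)$ for every $f$ in the span of the reward functions. Let
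$$\Sigma_t=\tfrac1D\,\mathrm{Id}+\sum_{\ell<t}v(a_\ell)v(a_\ell)^\top,\qquad w_t=\min\{1,\|v(a_t)\|_{\Sigma_t^{-1}}\}.$$
The vector $(\Delta_t(b_i))_i$ has squared $\Sigma_t$-norm at most $1+U_t$. By the Cauchy–Schwarz inequality and $|\Delta_t|\le1$,
$$|\Delta_t(a_t)|\le\sqrt{1+U_t}\;w_t\le\frac{1+U_t}\lambda+\frac{\lambda w_t^2}4.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_{t\le n}w_t^2\le2\log\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le2D\log(1+nD).$$
Substituting into (10) cancels $U_t$. The failure of (9) adds at most $1$ to the expected regret, so
$$R(n,\theta_*)\le\frac{2n(\beta+1)}\lambda+\lambda D\log(1+nD)+1.\qquad∎$$
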